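\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\med}{\mathop{\mathrm{median}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\mC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Short Proofs of High Breakdown for Regularized Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tyler, Yi and Nordhausen showed that regularized M-estimators of scatter have high
breakdown points, both for suitable fixed tuning parameters and after tuning by a
median criterion. We give shorter proofs of these results, using elementary matrix
inequalities. For fixed tuning, each term of the estimating equation is at most a
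known fraction of the estimate itself, and the proof amounts to counting terms. For
median tuning, the criterion is that of the minimum volume ellipsoid of the spatial
signs, and one trace inequality suffices. The bounds are explicit. As a by-product,
they confirm a conjecture of the same authors on general weight functions.
\end{abstract}

\section{Introduction}

A single outlier can destroy the sample covariance matrix. The M-estimators of scatter
\cite{Maronna} do better, but in dimension $q$ they tolerate a proportion of at most
about $1/q$ of bad data \cite{Tyler86}. The minimum volume ellipsoid (MVE)
\cite{Rousseeuw,LR} tolerates nearly one half, at a high computational cost. The
spatial sign covariance matrix (SSCM) \cite{Visuri} is both resistant and cheap, but
its weights ignore the shape of the data.

The main result of Tyler, Yi and Nordhausen \cite{TYN} is that the regularized
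M-estimators of \cite{OT} can combine high breakdown with weights adapted to the
shape. It is stated there in four theorems, in terms of a constant $\beta$ which bounds
the influence of the data. For $\beta<1$ the estimator never breaks down (Theorem 4.1),
even after its ridge term is removed (Theorem 4.2). For Tyler's weight function and
$1\le\beta<q$, the breakdown point is at least about $1/\beta$ (Theorem 6.1). When
$\beta$ is selected by a median criterion, it is at least about $1/2$ (Theorem 6.2).
We prove all four. The results of \cite{TYN} on eigenvalues at elliptical
distributions concern bias rather than breakdown, and are not considered.

The only earlier proofs we know of are those in \cite{TYN}; the first two appeared
already in \cite{TY}. These two are short, and estimate the extreme eigenvalues. The
third relies on an existence theorem for the regularized Tyler estimator
\cite[Theorem 3]{OT}, and on the continuity of that estimator in the data, which is used
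without proof. The fourth proceeds through three lemmas on degenerating sequences of
matrices. Among more recent papers, \cite{YT} studies existence and uniqueness by
geodesic convexity, and \cite{NGT} adapts the strategy of \cite{Tyler86} to a
different shrinkage estimator.

Our proofs for fixed tuning start from the Cauchy--Schwarz inequality, which shows that
each of the $N$ data terms in the estimating equation is at most $\beta/N$ times the
solution. Adding these inequalities proves the first theorem, and the second follows at
once. For the third, we use the $q$ good observations of largest weight as coordinate
axes. Under contamination by $m$ points, only $m+1$ large terms then enter any diagonal
entry, and the same addition applies. Continuity in the data is not needed, and existence
becomes a consequence of the bound. For the fourth theorem, we note that the criterion
is that of the MVE applied to the spatial signs. The classical MVE argument
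\cite{Rousseeuw,LR} then takes one line, and replaces the three lemmas.

Section \ref{Sec:prelim} fixes notation and Section \ref{Sec:M} defines the estimators.
The theorems for fixed and for data dependent tuning are stated in Sections
\ref{Sec:fixed} and \ref{Sec:tuned}, and Section \ref{Sec:end} contains closing
comments. The proofs are collected in the appendix.

\section{Preliminary concepts} \label{Sec:prelim}

Inequalities between symmetric matrices refer to the positive semidefinite order. For
$\Sigma>0$, $a\in\R^q$ and $t\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation} \label{eq:CS}
aa^\tran\le t\,\Sigma \quad\Longleftrightarrow\quad a^\tran\Sigma^{-1}a\le t .
\end{equation}

\subsection{Contamination and breakdown}

Let $X=\{x_1,\ldots,x_n\}\subset\R^q$ be the good data, centered at a fixed point.
Adding $m$ arbitrary points $Y$ gives the sample $Z=X\cup Y=\{z_1,\ldots,z_N\}$, where
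$N=n+m$ and the good points are listed first. A scatter statistic $T$ \emph{resists}
$m$ points if $T(Z)$ exists for every $Y$, with eigenvalues bounded away from $0$ and
$\infty$ uniformly in $Y$. Its breakdown point $\epsilon^*(X;T)$ is the least value of
$\epsilon_m=m/(n+m)$ for which this fails, and is $1$ if it never fails \cite{DH}.

The shape of $\Sigma>0$ is $\Sigma_{sh}=q\Sigma/\tr(\Sigma)$. For a shape statistic,
the requirement on the eigenvalues says that the condition number is bounded.

\subsection{Spatial signs and general position}

The spatial sign of $z_i\ne0$ is $\theta_i=z_i/\|z_i\|$, and we put $\theta_i=0$ if
$z_i=0$. The SSCM is $S=N^{-1}\sum_{i}\theta_i\theta_i^\tran$. The sample $X$ is in
\emph{general position} if any $q$ or fewer of its points are linearly independent. If
also $n\ge q$, then, as $X$ has finitely many subsets, there is a number
$\delta=\delta(X)\in(0,1]$ such that
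\begin{equation} \label{eq:delta}
\delta I_q\;\le\; M_B\equiv\sum_{i\in B}\theta_i\theta_i^\tran\;\le\; qI_q
\qquad\text{for every } B\subset\{1,\ldots,n\} \text{ with } |B|=q .
\end{equation}
This measure of general position also appears in \cite{Tyler86}.

\section{Regularized M-estimators of multivariate scatter} \label{Sec:M}

We keep the assumptions of \cite{TYN}. The weight function $u=\rho'$ is continuous and
non-negative, and $\psi(s)=su(s)$ is non-decreasing with $\kappa=\psi(\infty)<\infty$.
Either $\rho$ is bounded below, or $u(s)=\kappa/s$, which is \emph{Tyler's weight}. With
Tyler's weight, zero observations are discarded and $N$ counts the remaining ones.

For constants $c\ge0$ and $\eta>0$, let $\hS>0$ be the solution of
\begin{equation} \label{eq:M}
\Sigma=c\,V(\Sigma)+\eta I_q, \qquad\text{where}\quad
V(\Sigma)=\frac1N\sum_{i=1}^N u(z_i^\tran\Sigma^{-1}z_i)\,z_iz_i^\tran ,
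\end{equation}
and put $\hV=V(\hS)$ and $\beta=c\kappa$. This covers the three families in \cite{TYN}.
\begin{itemize}
\item The trace precision penalty has $c=1$. It gives their $\hS_1$ and $\hV_1$, and
$\beta<1$ means $\kappa<1$.
\item The Kullback--Leibler penalty has $(c,\eta)=(1-\gamma,\gamma)$. It gives their
$\hS_2$ and $\hV_2$, and $\beta<1$ means $\max\{0,1-1/\kappa\}<\gamma\le1$.
\item The distribution-free family has $u(s)=1/s$ and $(c,\eta)=(\beta,\gamma)$. It gives
their $\hS_{\beta,\gamma}=\hS$ and $\hV_{\beta,\gamma}=\beta\hV/(1-\gamma)$. At $\beta=0$
the vanishing scalar factor is omitted, so that the shape is that of the SSCM, as
intended in \cite{TYN}.
\end{itemize}

When $\rho$ is bounded below, \eqref{eq:M} has exactly one solution for every sample
\cite[Theorem 1]{OT}. As in \cite{TYN}, this fact serves only to define $\hS$; our bounds
hold for any solution. For Tyler's weight, existence may fail under contamination. It is
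then part of what has to be shown, and we prove it, together with uniqueness.

The contribution of $z_i$ to \eqref{eq:M} is
$A_i=(c/N)\,u(z_i^\tran\Sigma^{-1}z_i)z_iz_i^\tran$. By \eqref{eq:CS}, for every $\Sigma>0$,
\begin{equation} \label{eq:term}
u(z^\tran\Sigma^{-1}z)\,zz^\tran\;\le\;\psi(z^\tran\Sigma^{-1}z)\,\Sigma\;\le\;\kappa\Sigma .
\end{equation}
Hence any solution of \eqref{eq:M} has the form
\begin{equation} \label{eq:key}
\Sigma=\eta I_q+\sum_{i=1}^N A_i,
\qquad 0\;\le\; A_i=w_i\theta_i\theta_i^\tran\;\le\;\frac{\beta}{N}\,\Sigma ,
\end{equation}
with scalar weights $w_i\ge0$. The bounds in Theorems \ref{Thm:one} and \ref{Thm:beta}
use nothing else about $\hS$.

\section{Breakdown points for fixed tuning parameters} \label{Sec:fixed}

The first statement is Theorem 4.1 of \cite{TYN}, for both penalties.

\begin{theorem} \label{Thm:one}
If $\beta<1$, then for every sample, however it is centered, $\hS$ exists and
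\[ \eta I_q\le\hS\le\frac{\eta}{1-\beta}\,I_q . \]
In particular, $\epsilon^*(X;\hS)=1$.
\end{theorem}

Removing the ridge term does not change the breakdown point, whatever the value of
$\beta$. This gives Theorem 4.2 of \cite{TYN}, as well as part (i) of their Theorem 6.1
and the equality of the two breakdown points in part (ii).

\begin{theorem} \label{Thm:V}
Let $u$ be positive and non-increasing. Whenever $\hS(Z)$ exists,
\begin{equation} \label{eq:V}
\frac{1}{n+m}\sum_{i=1}^n u(\|x_i\|^2/\eta)\,x_ix_i^\tran\;\le\;\hV(Z)\;\le\;\kappa\,\hS(Z).
\end{equation}
If $X$ spans $\R^q$, then $\epsilon^*(X;\hV)=\epsilon^*(X;\hS)$, and both equal $1$ when
$\beta<1$.
\end{theorem}

The remaining assertion of Theorem 6.1 of \cite{TYN} is the case of Tyler's weight in the
next theorem. The sample size may be smaller than the dimension.

\begin{theorem} \label{Thm:beta}
Let $X$ be in general position, with $1\le\beta<q$ and $n>\beta$. If
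$\tau\equiv1-\beta(m+1)/(n+m)$ is positive, then for every $Y$ the estimate $\hS(Z)$
exists and
\[ \eta I_q\le\hS(Z)\le\frac{q^2\max(n,q)}{(q-\beta)\,\tau\,\delta^2}\;\eta I_q . \]
Here, if $n<q$, the constant $\delta$ is that of any fixed basis containing $X$.
Consequently,
\[ \epsilon^*(X;\hS)\ge\frac{n-\beta}{(n-1)\beta}. \]
\end{theorem}

It is conjectured in Section 7 of \cite{TYN} that, for general weight functions, the
breakdown point is close to $\min(1/\beta,1)$. This follows from Theorem \ref{Thm:one}
and the next statement, which is not used elsewhere in the paper.

\begin{corollary} \label{Cor:conj}
Let $X$ be in general position and $n>\beta\ge1$, with $\beta<q$ in the case of Tyler's
weight. Then $\hS$ resists $m$ points if $\epsilon_m<(n-\beta)/\{(n-1)\beta\}$, and does
not if $\epsilon_m\ge1/\beta$. Thus $\epsilon^*(X;\hS)\to1/\beta$ as $n\to\infty$.
\end{corollary}

\section{The median-tuned estimates of shape} \label{Sec:tuned}

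Now take $u(s)=1/s$ and $c=\beta$. Since $V(t\Sigma)=tV(\Sigma)$ for $t>0$, the shapes
$\hS_{sh,\beta}$ and $\hV_{sh,\beta}$ of $\hS$ and $\hV$ do not depend on $\eta$. At
$\beta=0$ they are $I_q$ and $qS$. The criterion proposed in \cite{TYN} is
\begin{equation} \label{eq:D}
D(\Sigma)=q\,\med_{1\le i\le N}\,\log(\theta_i^\tran\Sigma^{-1}\theta_i)+\log\det\Sigma .
\end{equation}
For even $N$, the median may be either middle value or their average. The function $D$
is continuous and depends only on the shape of $\Sigma$. Up to an additive constant,
$D/2$ is the log volume of the ellipsoid with center $0$ and shape $\Sigma_{sh}$ which is
scaled to cover half of the spatial signs. It is thus the MVE criterion for the signs.
The corresponding link between the MVE and the normal likelihood is due to \cite{HL}.

The estimates $\hS_{sh,R}$, $\hS_{sh,\widetilde\beta}$ and $\hV_{sh,\widetilde\beta}$ of
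\cite{TYN} are defined as the $\arg\inf$ of $D$ over, respectively,
\[ \{\text{all shapes}\},\qquad \{\hS_{sh,\beta}:0\le\beta<q\},\qquad
\{\hV_{sh,\beta}:0\le\beta<q\}, \]
where $\beta$ runs through the values for which \eqref{eq:M} has a solution. The last two
families need not be closed. We therefore read $\arg\inf$ as a minimizer over the closure
$\mC$ of the family among the positive definite shapes. Any minimizer over the family
itself is one of these. The following contains Theorem 6.2 of \cite{TYN}.

\begin{theorem} \label{Thm:med}
Let $X$ be in general position, with $n\ge q$. If $m<n-2q+2$, then for every $Y$ and each
of the three families, $D$ attains its minimum on $\mC$, and every minimizer has
condition number at most $\{q(n+m)/\delta\}^q$. Consequently, each of $\hS_{sh,R}$,
$\hS_{sh,\widetilde\beta}$ and $\hV_{sh,\widetilde\beta}$ has breakdown point at least
\[ \frac{n-2q+2}{2n-2q+2}. \]
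\end{theorem}

\begin{remark}
A bound on the condition number is preserved under averaging. The theorem therefore also
holds if, as in \cite{TYN}, several minimizers are replaced by their average.
\end{remark}

\begin{remark}
Taking the closure adds at most the endpoint $\beta=q$, which is also allowed in the
examples of \cite{TYN}. Indeed, multiplying \eqref{eq:M} by $\Sigma^{-1}$ and taking traces
eliminates $\eta$, and leaves the scale-free equation
$\Sigma=\beta V(\Sigma)+(q-\beta)I_q/\tr(\Sigma^{-1})$. This equation is preserved under
positive definite limits, and at $\beta=q$ it defines Tyler's unpenalized estimator. The
same applies to the third family, since $\hS_{sh,\beta}$ is a convex combination of $I_q$
and $\hV_{sh,\beta}$.
\end{remark}

\section{Concluding remarks} \label{Sec:end}

Each of the three thresholds has turned out to be a count. The condition $\beta<1$ says
that all $N$ terms in \eqref{eq:key} together make up less than $\Sigma$. The condition
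$\tau>0$ says the same of the $m$ bad terms and one good term. The condition $m<n-2q+2$
says that any half of the sample contains $q$ good points. We have not tried to optimize
the constants in Theorems \ref{Thm:beta} and \ref{Thm:med}. The breakdown point under
cross validation with random folds, left open in \cite{TYN}, is not addressed here.

\section*{Appendix: Proofs}

The existence claims for Tyler's weight in Theorems \ref{Thm:one} and \ref{Thm:beta} are
proved together, after the bounds.

\subsection*{\small\emph{Proof of Theorem \ref{Thm:one}}}
Adding the inequalities in \eqref{eq:key} gives
$\eta I_q\le\Sigma\le\eta I_q+\beta\Sigma$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:V}}}
For the lower bound in \eqref{eq:V}, drop the terms coming from $Y$ and use
$\hS\ge\eta I_q$. For the upper bound, average \eqref{eq:term}. If $X$ spans $\R^q$, the
lower bound is positive definite and does not depend on $Y$. As $\hS=c\hV+\eta I_q$, each
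of $\hS$ and $\hV$ is bounded above when the other is. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:beta}}}
Discarding zeros from $Y$ cannot decrease $\tau$, so we may assume $N=n+m$. Let $\Sigma$
satisfy \eqref{eq:key}, and let $\lambda$ be its smallest eigenvalue. Multiply
\eqref{eq:key} by $\Sigma^{-1}$ and take traces, as in \cite{OT}. Since
$\tr(\Sigma^{-1}A_i)\le\beta/N$ by \eqref{eq:CS}, we get $q\le q\eta/\lambda+\beta$, and so
\begin{equation} \label{eq:lambda}
\eta\le\lambda\le\frac{q\eta}{q-\beta}.
\end{equation}

Suppose $n\ge q$. Order the good points so that $w_1\ge\cdots\ge w_n$, and let
$M=\sum_{i\le q}\theta_i\theta_i^\tran$. Then $\Sigma\ge w_qM\ge w_q\delta I_q$, so
$w_q\le\lambda/\delta$. The ridge term and the remaining good terms are therefore small:
\[ H\equiv\eta I_q+\sum_{q<i\le n}A_i \qquad\text{has}\qquad
\tr(H)\le q\eta+(n-q)\lambda/\delta\le n\lambda/\delta . \]
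Let $v_1,\ldots,v_q$ be the basis dual to $\theta_1,\ldots,\theta_q$, so that
$\sum_j v_jv_j^\tran=M^{-1}$. Only $A_j$ and the $m$ bad terms contribute to
$v_j^\tran(\Sigma-H)v_j$, and each contributes at most $(\beta/N)\,v_j^\tran\Sigma v_j$.
That is, $\tau\,v_j^\tran\Sigma v_j\le v_j^\tran Hv_j$. Summing over $j$ and using
\eqref{eq:delta},
\begin{equation} \label{eq:cond}
\frac{\tau}{q}\,\tr(\Sigma)\;\le\;\tau\,\tr(\Sigma M^{-1})\;\le\;\tr(HM^{-1})
\;\le\;\frac{n\lambda}{\delta^2}.
\end{equation}
If $n<q$, complete the signs of $X$ to the chosen basis and give the new unit vectors
weight zero, leaving $N$ unchanged. The same argument, with $H=\eta I_q$, gives
\eqref{eq:cond} with $q$ in place of $n$.

The stated bound follows from \eqref{eq:lambda} and \eqref{eq:cond}. Finally, $\tau>0$ is
equivalent to $\epsilon_m<(n-\beta)/\{(n-1)\beta\}$. \qed

\subsection*{\small\emph{Existence and uniqueness for Tyler's weight}}
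We use the familiar monotonicity of the reweighting map; compare \cite{KT,Pascal}. The map
$V$ preserves order, so the sequence $\Sigma_0=\eta I_q$,
$\Sigma_{k+1}=cV(\Sigma_k)+\eta I_q$ is increasing. By \eqref{eq:term}, each data term of
$\Sigma_{k+1}$ is at most $(\beta/N)\Sigma_k\le(\beta/N)\Sigma_{k+1}$. Thus $\Sigma_{k+1}$
satisfies \eqref{eq:key}. Under the hypotheses of Theorem \ref{Thm:one} or \ref{Thm:beta}
the sequence is therefore bounded, and it converges to a solution of \eqref{eq:M}.

If $\Sigma$ and $\Sigma'$ are solutions, let $t$ be the least number with
$\Sigma'\le t\Sigma$. Then $\Sigma'\le cV(t\Sigma)+\eta I_q=t\Sigma-(t-1)\eta I_q$, which
forces $t\le1$. By symmetry, $\Sigma=\Sigma'$. \qed

\subsection*{\small\emph{Proof of Corollary \ref{Cor:conj}}}
For the first claim, only the case $\beta\ge q$ remains. Then $\rho$ is bounded below,
which forces $\psi(0+)=0$. The proof of \eqref{eq:cond} did not use $\beta<q$, so it is
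enough to bound $\lambda$. The trace computation now gives
\[ q\le\frac{q\eta}{\lambda}+\frac cN\sum_{i=1}^n\psi(\|x_i\|^2/\lambda)+\epsilon_m\beta . \]
The right side depends on $Y$ only through $\lambda$, and tends to $\epsilon_m\beta<1$ as
$\lambda\to\infty$. Hence $\lambda$ is bounded.

For the second claim, follow \cite{Tyler86} and let $Y$ consist of $m$ copies of a point
$y$, with $\|y\|\to\infty$. Suppose that $\hS$ exists and $\hS\le CI_q$ throughout. Then
$mA_N\le\hS-\eta I_q\le(1-\eta/C)\hS$, so by \eqref{eq:CS},
$\epsilon_m\,c\,\psi(y^\tran\hS^{-1}y)\le1-\eta/C$. Since $y^\tran\hS^{-1}y\to\infty$, this
gives $\epsilon_m\beta<1$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:med}}}
Discarding zeros from $Y$ only lowers $m$, so assume there are none. Each family has a
member with $D\le q\log N$. Indeed, $D(I_q)=0$, and $D(S)\le q\log N$ by \eqref{eq:CS},
because $0<S\le I_q$ and $\theta_i\theta_i^\tran\le NS$.

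Now let $\Sigma>0$ be any matrix with $D(\Sigma)\le q\log N$, rescaled to have determinant
one. Then $\theta_i^\tran\Sigma^{-1}\theta_i\le N$ for at least $N/2$ indices. Since
$N/2-m>q-1$, these include a set $B$ of $q$ good indices, and \eqref{eq:delta} gives
\[ \delta\,\tr(\Sigma^{-1})\;\le\;\tr(M_B\Sigma^{-1})
\;=\;\sum_{i\in B}\theta_i^\tran\Sigma^{-1}\theta_i\;\le\;qN . \]
With $K=qN/\delta$, the eigenvalues of $\Sigma$ are thus at least $1/K$. Their product is
one, so they are at most $K^{q-1}$, and the condition number is at most $K^q$. The set
$\{\Sigma\in\mC: D(\Sigma)\le q\log N\}$ is therefore non-empty and compact, and the
continuous function $D$ attains its minimum there. Breakdown thus requires
$m\ge n-2q+2$. \qed

\end{document}
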